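\documentclass[a4paper,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\MI}{\mathrm{I}}
\newcommand{\Aq}{\widehat{A}}

\begin{document}

\title{The Plotkin bound for classical messages in qudits and for minimally
entanglement-assisted quantum codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A classical message can be written into $n$ qudits of dimension $q$ using
arbitrary entangled or mixed states. We show that if it has to be recovered
without error after any $d-1$ erasures, and the receiver shares no entanglement
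with the sender, then the classical $q$-ary Plotkin bound holds with no loss.
Such codes have positive asymptotic rate if and only if their relative distance
is below $1-1/q$, and those that meet the bound $M\le d/(d-(1-1/q)n)$ with
equality are classical codes in a suitable product basis. The proof counts the
zeros and poles of a rational function built from Cauchy determinants. We then
consider entanglement-assisted quantum codes with $d-1>n/2$ that consume the
least net entanglement allowed by the Singleton bound of Grassl, Huber and
Winter, one ebit per encoded qubit. Every such code, including nonadditive,
impure and catalytic ones, can be replaced by teleportation followed by an
unassisted code for the measurement outcome. These codes therefore obey the
$q$-ary Plotkin bound too. For every fixed code dimension this determines their
largest distance up to an additive constant, and for prime-power $q$ and an
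integer number of encoded qudits it does so exactly for infinitely many lengths.
\end{abstract}

\section{Introduction}

This paper is concerned with the number of erasures that a code on $n$ quantum
systems $X_1,\ldots,X_n$ of a \emph{fixed} dimension $q\ge2$ can correct
exactly, when sender and receiver share no entanglement or as little as
possible. We write $X=X_1\ldots X_n$, and $X_I$ for the block with indices in
$I\subset[n]=\{1,\ldots,n\}$. The marginal of a state $\rho$ on $X_I$ is
$\rho^I$, and that on $X_i$ is $\rho^i$. A code has distance at least $d$, where
$1\le d\le n$, if its content can be recovered without error from every block
with $|I|=n-d+1$, the set $I$ being known to the decoder. All Hilbert spaces are
finite-dimensional, and $\log$ is the binary logarithm.

The simplest task is to store one of $M$ classical messages as a state $\rho_x$
on $X$. Define the \emph{agreement} and the \emph{distance} of two states by
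\begin{equation}
  a(\rho,\sigma)=\max\bigl\{|I| : \tr\rho^I\sigma^I>0\bigr\},\qquad
  \dist(\rho,\sigma)=n-a(\rho,\sigma),
\end{equation}
where the empty set always qualifies. The messages survive any $d-1$ erasures
exactly when the $\rho_x$ have pairwise distance at least $d$. For pure states,
$\dist(\psi,\phi)$ is the least weight of an error $E$ with
$\bra{\phi}E\ket{\psi}\ne0$. This is the quantum Hamming distance
\cite{KuperbergWeaver}, and on the states of a product basis it is the usual
Hamming distance $d_H$. Let $\Aq_q(n,d)$ be the largest number of states with
pairwise distance at least $d$, that is, the largest size of a hybrid code
\cite{GrasslLuZeng,NemecKlappenecker} without a quantum message. It is at least
the size $A_q(n,d)$ of the best classical code.

The second task is that of an entanglement-assisted quantum error-correcting
code (EAQECC) \cite{BDH-science,BDH-catalytic}, in the general form of
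\cite{GHW,MW}. The sender holds a $K$-dimensional message system, maximally
entangled with a reference $R$, and one of $N$ classical messages. She shares a
pure state $\varphi^{AB}$ with the receiver. She applies a channel, depending on
the classical message, that maps the message system and $A$ to $X$ and a system
$A_f$ which she keeps. From $X_IB$ the receiver has to produce the classical
message, the maximally entangled state with $R$, and a system $B_f$ such that
$A_fB_f$ is in a fixed pure state $\varphi'$. The net entanglement consumption
is $\ell=S(B)_\varphi-S(A_f)_{\varphi'}$ ebits. For $N=1$, $K=q^k$ and
$\ell=c\log q$ we speak of an $[\![n,k,d;c]\!]_q$ code, with no stabilizer
structure implied.

Grassl, Huber and Winter \cite{GHW} proved Singleton bounds for all such codes.
If at least half of the block is erased, one of them reads
\begin{equation}\label{eq:GHW}
  \ell\ \ge\ \log K\qquad(d-1\ge n/2).
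\end{equation}
We call a code with $\ell=\log K$ \emph{minimally assisted}. Teleporting the
message and protecting the outcome with a classical code gives examples, and
this is how Grassl \cite{Grassl} refuted an earlier form of the bound. The
region of \cite{GHW} is tight in the capacity sense, where the alphabet may grow
\cite{SunJafar}. At fixed $q$, however, the Singleton bounds allow relative
distances $d/n$ arbitrarily close to $1$, whereas the classical code inside the
teleportation scheme is subject to the Plotkin bound \cite{Plotkin},
\begin{equation}\label{eq:classical}
  A_q(n,d)\le\frac{d}{d-\theta n}\quad\text{for } d>\theta n,
  \qquad\theta:=1-\frac1q .
\end{equation}
This raises the question whether entangled code states, or entanglement that is
borrowed and returned, can pass the threshold $\theta$.

Earlier results answer it only for structured codes. If $q$ is prime and all
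code states are Pauli translates of one stabilizer state, the standard form of
\cite{CSSZ} gives a classical code of at least the same distance. For linear
entanglement-assisted stabilizer codes there are Plotkin bounds
\cite{LaiBrunWilde,GuoLi}, and there is a recent analysis of the regime
$d-1>n/2$ \cite{BaekWonKim}. General codes have been treated by weight
enumerators \cite{AshikhminLitsyn,LaiAshikhmin,NemecKlappenecker}. These count
the $q^2$ error operators of a qudit, and the Plotkin threshold for that
alphabet is $1-1/q^2$. None of the published bounds for general codes that we
know of has the threshold $\theta$.

There are two reasons why the usual arguments do not give it. First, the
classical proof expresses the agreement of two words as a sum over positions.
Its quantum version would be $a(\rho,\sigma)\ge\sum_i\tr\rho^i\sigma^i$, and
this is false: for two orthogonal states of the five-qubit code \cite{LMPZ} the
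two sides are $2$ and $5/2$. Second, \eqref{eq:classical} disappears if decoding
may fail with vanishing probability on random erasure patterns, since the
erasure channel has positive classical capacity for every erasure probability
below $1$. An argument that tolerates such errors, as the entropic proofs of
\cite{GHW} are designed to do, cannot yield it.

We prove that \eqref{eq:classical} nevertheless holds for $\Aq_q(n,d)$. We also
prove that for $d-1>n/2$ a minimally assisted code exists if and only if
$NK^2\le\Aq_q(n,d)$. The idea for the first result is to contract all code
states simultaneously, with a weight depending on a parameter $t$. The distances
limit the poles of the resulting rational function, while the dimension $q$
forces it to decay quickly at infinity.

Section~\ref{sec:plotkin} contains this argument and the case of equality. In
Section~\ref{sec:rate} we bound the rate at and below the threshold.
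Section~\ref{sec:ea} treats minimally assisted codes,
Section~\ref{sec:constructions} gives matching constructions, and
Section~\ref{sec:disc} discusses what remains open.

\section{Plotkin bound for arbitrary code states}
\label{sec:plotkin}

Fix an orthonormal basis of each $X_i$, labelled by $[q]$. Let $T_q(M)$ be the
largest number of pairs that a partition of $M$ points into at most $q$ classes
can separate. Then $T_q(M)\le\theta M^2/2$, with equality if and only if $q$
divides $M$.

\begin{theorem}[Plotkin inequality for quantum states]\label{thm:main}
Let $\rho_1,\ldots,\rho_M$ be any states on $X$. There are words
$c_1,\ldots,c_M\in[q]^n$ with $\bra{c_x}\rho_x\ket{c_x}>0$ for all $x$, such
that
\begin{equation}\label{eq:main}
  \sum_{x<y}\dist(\rho_x,\rho_y)\ \le\ \sum_{x<y}d_H(c_x,c_y)\ \le\ n\,T_q(M).
\end{equation}
\end{theorem}

In other words, if every state is measured in the product basis, then with
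positive probability the total distance does not decrease.

For a permutation $\pi$ of $[M]$, let $U_\pi$ be the unitary on
$(\mathbb C^q)^{\otimes M}$ that moves tensor factor $x$ to position $\pi(x)$.
Choose distinct real numbers $z_1,\ldots,z_M$ and define
\begin{equation}\label{eq:W}
  W(t)=\sum_{\pi}\sgn(\pi)\,U_\pi\prod_{x=1}^M\frac1{t+z_x-z_{\pi(x)}} .
\end{equation}
We regard $X^{\otimes M}$ as an array of qudits with $M$ rows and $n$ columns.
Each row is a copy of $X$, and $W(t)^{\otimes n}$ applies $W(t)$ to every
column. For a state $\omega$ on $X^{\otimes M}$ we obtain the rational function
\begin{equation}
  G_\omega(t)=\tr\bigl[\omega\,W(t)^{\otimes n}\bigr].
\end{equation}
Throughout, $a_{xy}=a(\rho_x,\rho_y)$, so that $a_{xx}=n$. Sums and products
over $x,y$ run over all ordered pairs, including the diagonal.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Let $\omega=\rho_1\otimes\cdots\otimes\rho_M$. In the basis of arrays
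$C\in[q]^{M\times n}$,
\[
  G_\omega(t)=\sum_{C,C'}\bra{C}\omega\ket{C'}\,\bra{C'}W(t)^{\otimes n}\ket{C}.
\]
As $\omega\ge0$, a term can be nonzero only if $\bra{C}\omega\ket{C}>0$. This
means that the rows $c_x$ of $C$ satisfy $\bra{c_x}\rho_x\ket{c_x}>0$. By
Lemma~\ref{lem:cauchy} below, applied to each column, the term is
$O(t^{-\nu(C)})$ as $t\to\infty$, where
\[
  \nu(C)=\#\{(x,y,i):C_{xi}=C_{yi}\}=\sum_{x,y}\bigl(n-d_H(c_x,c_y)\bigr).
\]
Choose $C$ with $\bra{C}\omega\ket{C}>0$ so that $\nu(C)$ is least. Then
$G_\omega(t)=O(t^{-\nu(C)})$, and Lemma~\ref{lem:poles} below gives
$\nu(C)\le\sum_{x,y}a_{xy}$. This is the first inequality in \eqref{eq:main}.
The second holds because each column of $C$ separates at most $T_q(M)$ pairs.
\end{IEEEproof}

\medskip
The \emph{type} of a column $u\in[q]^M$ is the vector $k=(k_1,\ldots,k_q)$,
where $k_b$ counts the occurrences of the letter $b$. Put
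\[
  \varepsilon(u)=(-1)^{\#\{x<y\,:\,u_x>u_y\}},\qquad
  \Delta(u)=\varepsilon(u)\prod_{x<y,\ u_x=u_y}(z_y-z_x).
\]

\begin{lemma}\label{lem:cauchy}
If $u,v\in[q]^M$ have different types, then $\bra{v}W(t)\ket{u}=0$. If both have
type $k$, then
\begin{equation}\label{eq:cauchy}
  \bra{v}W(t)\ket{u}=(-1)^{\sum_b\binom{k_b}{2}}\,
  \frac{\Delta(u)\,\Delta(v)}{\prod_{(x,y):\,u_x=v_y}(t+z_x-z_y)} .
\end{equation}
In particular, this is $O(t^{-\sum_bk_b^2})$ as $t\to\infty$.
\end{lemma}

\begin{IEEEproof}
By \eqref{eq:W}, the matrix element is the determinant of the $M\times M$ matrix
with entries $\delta_{u_x,v_y}/(t+z_x-z_y)$. Sort its rows by $u_x$ and its
columns by $v_y$, keeping the order among equal letters. This multiplies the
determinant by $\varepsilon(u)\varepsilon(v)$ and produces one diagonal block
for each letter. If some block is not square, the determinant vanishes.
Otherwise apply to each block Cauchy's formula
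\[
  \det\Bigl[\frac1{\alpha_i-\beta_j}\Bigr]_{i,j}
  =\frac{\prod_{i<j}(\alpha_j-\alpha_i)(\beta_i-\beta_j)}
        {\prod_{i,j}(\alpha_i-\beta_j)},
\]
where the $\alpha_i$ are the numbers $t+z_x$ and the $\beta_j$ are the numbers
$z_y$ of that block. The numerator does not depend on $t$, and the denominator
has $k_b^2$ linear factors.
\end{IEEEproof}

\medskip
With Section~\ref{sec:rate} in mind, we allow $\omega$ to be entangled between
the rows in the next lemma.

\begin{lemma}\label{lem:poles}
Let $\omega$ be any state supported on
$\supp\rho_1\otimes\cdots\otimes\supp\rho_M$. Then $t^{nM}G_\omega(t)\to1$ as
$t\to0$, and
\begin{equation}\label{eq:P}
  P(t)=G_\omega(t)\prod_{x,y}(t+z_x-z_y)^{a_{xy}}
\end{equation}
is a nonzero polynomial. Consequently, if $G_\omega(t)=O(t^{-\nu})$ as
$t\to\infty$, then $\nu\le\sum_{x,y}a_{xy}$, and equality implies that $P$ is
constant.
\end{lemma}

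\begin{IEEEproof}
The term of $\pi$ in \eqref{eq:W} has a pole at $t=0$ whose order is the number
of fixed points of $\pi$. Hence $t^MW(t)$ tends to the identity as $t\to0$. This
proves the first claim and shows that $G_\omega\ne0$.

Now expand $W(t)^{\otimes n}$. A tuple $(\pi_1,\ldots,\pi_n)$ of permutations
contributes
\[
  \pm\tr[\omega U]\prod_{x,y}(t+z_x-z_y)^{-|I_{xy}|}
\]
to $G_\omega$, where $U=U_{\pi_1}\otimes\cdots\otimes U_{\pi_n}$ and
$I_{xy}=\{i:\pi_i(x)=y\}$. It is enough to show that $\tr[\omega U]=0$ whenever
$|I_{xy}|>a_{xy}$ for some pair $(x,y)$.

In that case $x\ne y$, and for $I=I_{xy}$ the marginals $\rho_x^I$ and
$\rho_y^I$ are orthogonal. Let $\Pi$ be the projector onto $\supp\rho_x^I$, and
write $\Pi_x$ and $\Pi_y$ for $\Pi$ acting on the columns $I$ of row $x$ and of
row $y$, respectively. Then $\Pi_x\omega=\omega$ and $\omega\Pi_y=0$. Since $U$
moves these qudits of row $x$ to row $y$, we have $U\Pi_x=\Pi_yU$. Therefore
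\[
  \tr[U\omega]=\tr[U\Pi_x\omega]=\tr[\Pi_yU\omega]=\tr[U\omega\Pi_y]=0 .
\]
So $P$ is a polynomial. The last claim follows from
$0\le\deg P\le\sum_{x,y}a_{xy}-\nu$.
\end{IEEEproof}

\medskip
Several ingredients are borrowed. Contracting copies of code states by one
permutation per site gives the polynomial invariants of Rains \cite{Rains}. The
combination \eqref{eq:W} is Wick's formula for a correlation function of $q$
species of free fermions \cite{CFT}, and its decay expresses the Pauli
principle. For $n=1$, the bound \eqref{eq:main} is Tur\'an's theorem for
orthogonality graphs, and the degree count is close in spirit to the proof of
Tur\'an's theorem by Li and Li \cite{LiLi}.

\begin{corollary}[Plotkin and Johnson bounds]\label{cor:plotkin}
Any $M$ states on $X$ with pairwise distance at least $d$ satisfy
$\binom M2d\le nT_q(M)$. In particular, for $d>\theta n$,
\begin{equation}\label{eq:plotkin}
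  \Aq_q(n,d)\le\frac{d}{d-\theta n},
\end{equation}
and for $2d>n$ we have $\Aq_2(n,d)\le2\lfloor d/(2d-n)\rfloor$.

If moreover all the states lie in the span of the words within Hamming distance
$w\le\theta n$ of a fixed word, and $d>d_0:=2w-w^2/(\theta n)$, then
$M\le d/(d-d_0)$.
\end{corollary}

\begin{IEEEproof}
The first claim is immediate from \eqref{eq:main}, and
$T_q(M)\le\theta M^2/2$ gives \eqref{eq:plotkin}. For qubits,
$T_2(M)=\lfloor M^2/4\rfloor$ shows that the even number among $M$ and $M+1$ is
at most $2d/(2d-n)$.

For the last claim, the words $c_x$ of Theorem~\ref{thm:main} lie in the same
Hamming ball. If a fraction $p$ of them differs from the centre in a given
column, that column separates at most $M^2(2p-p^2/\theta)$ ordered pairs. This
function of $p$ is concave, and it is increasing on $[0,\theta]$. Hence
$M(M-1)d\le M^2d_0$.
\end{IEEEproof}

\medskip
The same proof identifies the extremal codes.

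\begin{theorem}[Extremal codes are classical]\label{thm:equality}
Suppose that $\sum_{x<y}\dist(\rho_x,\rho_y)=\theta nM^2/2$, as is the case for
any code with $d>\theta n$ and $M=d/(d-\theta n)$. Then there are orthonormal
bases of $X_1,\ldots,X_n$ such that every $\rho_x$ is a pure state of their
product basis.
\end{theorem}

\begin{IEEEproof}
The hypothesis says that $\sum_{x,y}a_{xy}=nM^2/q$. Let
$\omega=\bigotimes_x\rho_x$. Every type has $\sum_bk_b^2\ge M^2/q$, so
$G_\omega(t)=O(t^{-nM^2/q})$ by Lemma~\ref{lem:cauchy}. By
Lemma~\ref{lem:poles}, $P$ is constant for every choice of distinct $z_x$.
Pairing the factors $(x,y)$ and $(y,x)$ in \eqref{eq:P} and normalizing at
$t=0$, we find
\begin{equation}\label{eq:exact}
  t^{nM}G_\omega(t)=\prod_{x<y}\Bigl(1-\frac{t^2}{(z_x-z_y)^2}\Bigr)^{-a_{xy}} .
\end{equation}
On the other hand, every permutation other than the identity and the
transpositions moves at least three points. Thus, near $t=0$,
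\[
  t^MW(t)=U_{\mathrm{id}}+t^2\sum_{x<y}\frac{U_{(x\,y)}}{(z_x-z_y)^2}+O(t^3).
\]
Put $s_{xy}=\sum_i\tr\rho_x^i\rho_y^i$. Comparing the coefficients of $t^2$ in
\eqref{eq:exact} gives
\[
  \sum_{x<y}\frac{s_{xy}-a_{xy}}{(z_x-z_y)^2}=0 .
\]
Letting one $z_x$ approach one $z_y$, with the others fixed, shows that
$s_{xy}=a_{xy}$ for all $x\ne y$. Now, by the Cauchy--Schwarz inequality,
\[
  \frac{nM^2}q\le\sum_i\tr\Bigl[\Bigl(\sum_x\rho_x^i\Bigr)^2\Bigr]
  =\sum_{x\ne y}a_{xy}+\sum_{x,i}\tr\bigl[(\rho_x^i)^2\bigr]
  \le\sum_{x,y}a_{xy}=\frac{nM^2}q .
\]
So all $\rho_x^i$ are pure, and each $\rho_x$ is a pure product state. For such
states $a_{xy}$ is the number of $i$ with $\tr\rho_x^i\rho_y^i>0$. Then
$s_{xy}=a_{xy}$ forces each of these overlaps to be $1$. At every site the
states $\rho_x^i$ are therefore pairwise equal or orthogonal.
\end{IEEEproof}

\medskip
When $q$ does not divide $M$, equality in \eqref{eq:main} is not enough for this
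conclusion. The states $\ket{00}$, $\ket{11}$ and $(\ket{01}+\ket{10})/\sqrt2$
have total distance $4=2\,T_2(3)$.

\section{Rate bound near the threshold}
\label{sec:rate}

Classically, one extends the Plotkin bound to $d\le\theta n$ by keeping the
codewords that share a prefix. This step has no evident counterpart for
entangled states. We use superpositions instead, in the way that auxiliary
functions are constructed in Diophantine approximation. A large code leaves
enough freedom to choose $\omega$ so that $G_\omega$ decays faster than usual.

\begin{theorem}[Rate bound]\label{thm:rate}
Let $d\le\theta n$ and $M=\Aq_q(n,d)$. For every positive multiple $L$ of $q$
with $L\le M$,
\begin{equation}\label{eq:rate}
  \ln\Bigl\lfloor\frac ML\Bigr\rfloor\ \le\
  \pi\sqrt{\frac{(q-1)\,n}{3}\Bigl(\theta n-d+\frac dL\Bigr)} .
\end{equation}
\end{theorem}

\begin{IEEEproof}
Replacing each code state by a vector in its support does not decrease
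distances, so we may assume that the code states are pure. They are mutually
orthogonal. Form $L$ disjoint groups of $r=\lfloor M/L\rfloor$ of them, and let
$\rho_x$ be the uniform mixture of the $x$-th group. Then $a_{xy}\le n-d$ for
$x\ne y$, and the space $\mathcal U=\bigotimes_{x=1}^L\supp\rho_x$ has dimension
$r^L$. We use $W(t)$ with $L$ rows. Define the positive integer $2\mathcal E$ by
\[
  2\mathcal E=\theta nL^2-dL(L-1),
  \qquad\text{so that}\qquad
  \sum_{x,y}a_{xy}\le\frac{nL^2}q+2\mathcal E .
\]

Take the vectors $f_\alpha$ and the energies $e_\alpha$ of
Lemma~\ref{lem:energy} below. Call a product
$f_{\alpha_1}\otimes\cdots\otimes f_{\alpha_n}$, with one factor per column,
\emph{low} if $\sum_ie_{\alpha_i}\le\mathcal E$. For any $\beta>0$, the number
of low products is at most
\[
  \exp\Bigl(\beta\mathcal E+\frac{n(q-1)\pi^2}{6\beta}\Bigr).
\]
For the best $\beta$ this equals $\exp\bigl(\pi\sqrt{2\mathcal E(q-1)n/3}\bigr)$,
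whose exponent is $L$ times the right hand side of \eqref{eq:rate}.

Suppose that \eqref{eq:rate} fails. Then $\dim\mathcal U$ exceeds the number of
low products, and some unit vector $\Psi\in\mathcal U$ is orthogonal to all of
them. Let $\omega=\ket\Psi\!\bra\Psi$, and expand $G_\omega$ at infinity. By
Lemma~\ref{lem:energy}, the coefficient of $t^{-nL^2/q-j}$ is a linear
combination of numbers $\langle\Psi|f'\rangle\langle f|\Psi\rangle$, where $f$
and $f'$ are products whose total energies add up to at most $j$. If
$j\le2\mathcal E$, one of the two is low, and the coefficient vanishes. Thus
$G_\omega(t)=O(t^{-nL^2/q-2\mathcal E-1})$, contradicting
Lemma~\ref{lem:poles}.
\end{IEEEproof}

\medskip
The next lemma is a finite form of the standard counting of free-fermion states
by energy \cite{CFT}.

\begin{lemma}\label{lem:energy}
Let $q$ divide the number $L$ of rows. There is a countable family of vectors
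$f_\alpha\in(\mathbb C^q)^{\otimes L}$, with energies $e_\alpha\ge0$, that has
the following properties.
\begin{enumerate}
\item For large $t$ we have $W(t)=t^{-L^2/q}\sum_{j\ge0}t^{-j}W_j$, where $W_j$
is a finite linear combination of operators $\ket{f_{\alpha'}}\!\bra{f_\alpha}$
with $e_\alpha+e_{\alpha'}\le j$.
\item For every $\beta>0$ we have
$\sum_\alpha\exp(-\beta e_\alpha)\le\exp\bigl((q-1)\pi^2/(6\beta)\bigr)$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
For $u\in[q]^L$ let $p_{b,j}(u)=\sum_{x:\,u_x=b}z_x^j$. An index
$\alpha=(k,\mu)$ consists of a type $k$ and a monomial $\mu$ in the variables
$p_{b,j}$ with $1\le b\le q-1$ and $j\ge1$. Give $p_{b,j}$ the weight $j$, and
put
\[
  f_\alpha=\sum_{u\text{ of type }k}\Delta(u)\,\mu(u)\ket u,\qquad
  e_\alpha=\frac12\sum_{b=1}^q\Bigl(k_b-\frac Lq\Bigr)^2+\operatorname{weight}(\mu).
\]
For $u$ and $v$ of type $k$, the reciprocal of the denominator in
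\eqref{eq:cauchy} is
\[
  t^{-\sum_bk_b^2}\exp\Bigl(\sum_{s\ge1}\frac{(-1)^s}{s\,t^s}
  \sum_{b=1}^q\sum_{j=0}^s\binom sj(-1)^{s-j}p_{b,j}(u)\,p_{b,s-j}(v)\Bigr).
\]
Here $p_{b,0}=k_b$, and $p_{q,j}=\sum_xz_x^j-\sum_{b<q}p_{b,j}$ can be
eliminated. So the coefficient of $t^{-s}$ in the exponential is a polynomial of
total weight at most $s$ in the $p_{b,j}(u)$ and $p_{b,j}(v)$ with $b<q$ and
$j\ge1$. Its coefficients depend only on $k$ and the $z_x$. Since
$\sum_bk_b^2=L^2/q+\sum_b(k_b-L/q)^2$, the first property follows.

For the second, note that $k$ is determined by its first $q-1$ entries, and drop
the last square from $e_\alpha$. With $\zeta=\exp(-\beta)$, Jacobi's triple
product identity gives
\[
  \sum_\alpha\zeta^{e_\alpha}
  \le\Bigl(\frac{\sum_{h\in\mathbb Z}\zeta^{h^2/2}}{\prod_{j\ge1}(1-\zeta^j)}\Bigr)^{q-1}
  =\prod_{j\ge1}\bigl(1+\zeta^{j-1/2}\bigr)^{2(q-1)} .
\]
The function $s\mapsto\ln(1+\zeta^s)$ is convex, so
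$\sum_{j\ge1}\ln(1+\zeta^{j-1/2})\le\int_0^\infty\ln(1+\zeta^s)\,ds
=\pi^2/(12\beta)$.
\end{IEEEproof}

\medskip
At $d=\theta n$ and $L=qn^2$, the right hand side of \eqref{eq:rate} is
$\pi\theta/\sqrt3<\ln7$. Together with \eqref{eq:plotkin}, this shows that
\begin{equation}\label{eq:poly}
  \Aq_q(n,d)<7qn^2\qquad\text{for all }d\ge\theta n .
\end{equation}
For $0<\delta<\theta$, letting first $n$ and then $L$ tend to infinity gives
\begin{equation}\label{eq:asymptotic}
  \widehat R_q(\delta):=\limsup_{n\to\infty}\frac1n\log_q\Aq_q(n,\lceil\delta n\rceil)
  \le\frac{\pi}{\ln q}\sqrt{\frac{(q-1)(\theta-\delta)}3}.
\end{equation}
Classical Gilbert--Varshamov codes have positive rate for all $\delta<\theta$.
Hence $\widehat R_q(\delta)>0$ if and only if $\delta<\theta$, and
$\widehat R_q$ is continuous at $\theta$.

\section{Plotkin bound for minimally assisted EAQECC}
\label{sec:ea}

We now turn to the codes that meet \eqref{eq:GHW} with equality. The initial and
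final entangled states may be arbitrarily large and need not be maximally
entangled. Only the difference of their entropies is prescribed.

\begin{theorem}[Reduction to teleportation]\label{thm:ea}
Let $d-1>n/2$. An EAQECC of length $n$ and distance at least $d$, with quantum
dimension $K$, with $N$ classical messages and with $\ell=\log K$, exists if and
only if
\begin{equation}
  NK^2\le\Aq_q(n,d).
\end{equation}
\end{theorem}

\begin{IEEEproof}
If the inequality holds, teleport the message using $\log K$ ebits
\cite{Grassl}. Store the measurement outcome and the classical message together
in one of $NK^2$ states of pairwise distance at least $d$.

For the converse put $m=n-d+1$, so that $n\ge2m+1$. Fix a classical message.
Dilate the encoder with an environment $F$, and let $\psi$ be the resulting pure
state on $RA_fFXB$. Let $|I|=m$ and $J=[n]\setminus I$. The decoder acts on
$X_IB$ and produces a purification of $RA_f$, so $RA_f$ is uncorrelated with
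$FX_J$. As in \cite{GHW}, it follows that
\[
  S(X_IB)=S(RA_fFX_J)=\log K+S(A_f)+S(FX_J).
\]
In terms of the mutual information,
\begin{equation}\label{eq:one}
  \MI(X_I:B)=\ell-\log K+S(X_I)-S(FX_J).
\end{equation}
Partition $[n]$ into sets $I,I',Y$ with $|I|=|I'|=m$, and let $E=RA_fB$. Since
$\psi$ is pure,
\[
  \MI(E:FX_Y|X_I)=S(FX_Y|X_I)+S(FX_Y|X_{I'}).
\]
Adding this to \eqref{eq:one} for $I$ and for $I'$, we obtain
\begin{equation}\label{eq:identity}
  \MI(X_I:B)+\MI(X_{I'}:B)+\MI(E:FX_Y|X_I)=2(\ell-\log K)=0 .
\end{equation}
By strong subadditivity all three terms vanish. Given $I$ and $j\notin I$, we
can choose $I'$ so that $j\in Y$, because $n\ge2m+1$. Therefore
\begin{equation}\label{eq:markov}
  \MI(X_I:B)=0,\qquad\MI(E:X_j|X_I)=0
  \qquad\text{for all }|I|=m,\ j\notin I .
\end{equation}
Moreover, $R$ and $B$ are uncorrelated, so data processing gives
\[
  \MI(E:X_I)\ge\MI(R:X_I|B)=\MI(R:X_IB)\ge2\log K .
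\]
Lemma~\ref{lem:broadcast} below now provides at least $K^2$ states on $X$ with
pairwise distance at least $d$. For every $|I|=m$, their marginals are supported
in $\supp\psi^I$.

Finally, let $\psi$ and $\widetilde\psi$ belong to different classical messages.
By \eqref{eq:markov}, their marginals on $X_IB$ are $\psi^I\otimes\varphi^B$ and
$\widetilde\psi^I\otimes\varphi^B$. The decoder distinguishes these perfectly,
so $\psi^I$ and $\widetilde\psi^I$ are orthogonal. The $N$ families together
thus form a set of at least $NK^2$ states with pairwise distance at least $d$.
\end{IEEEproof}

\medskip
The following lemma is a relative of the no-broadcasting theorem \cite{BCFJS}
and of classical double Markovity \cite{CsiszarKorner}. We derive it from the
structure theorem of Hayden, Jozsa, Petz and Winter \cite{HJPW}. That theorem
says that if a state $\sigma$ has $\MI(E:X_j|X_I)=0$, then the support of its
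marginal on $X_I$ decomposes as $\bigoplus_sY_s\otimes Z_s$, in such a way that
\begin{equation}\label{eq:HJPW}
  \sigma^{EX_IX_j}=\bigoplus_sp_s\,\xi_s^{EY_s}\otimes\eta_s^{Z_sX_j}
\end{equation}
for probabilities $p_s>0$ and states $\xi_s$ and $\eta_s$.

\begin{lemma}\label{lem:broadcast}
Let $n\ge2m\ge2$, and let $\psi$ be a pure state on $EXF$ with
$\MI(E:X_j|X_I)=0$ for all $|I|=m$ and $j\notin I$. Fix a set $I_0$ of size $m$.
Then there are at least $2^{\MI(E:X_{I_0})}$ states on $X$ whose marginals on
every block $X_I$ of size $m$ are mutually orthogonal and supported in
$\supp\psi^I$.
\end{lemma}

\begin{IEEEproof}
For $V\subset[n]$ and a Hermitian operator $h$ on $E$, define
\[
  \sigma_V(h)=\tr_E\bigl[h\,\psi^{EX_V}\bigr],\qquad
  D_V(h)=\sigma_V(h)\,(\psi^V)^{-1},
\]
where the inverse is taken on the support. The operator $\sigma_V(h)$ is
Hermitian. Both $\sigma_V(h)$ and $D_V(h)$ are supported on $\supp\psi^V$ and
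depend linearly on $h$.

Let $|I|=m$ and $V=I\cup\{j\}$. From \eqref{eq:HJPW} we read off
\[
  D_I(h)=\bigoplus_sd_s(h)\otimes\mathrm{id}_{Z_s},\qquad
  D_V(h)=\bigoplus_sd_s(h)\otimes\Pi_s .
\]
Here $d_s(h)=\tr_E[h\,\xi_s]\,(\xi_s^{Y_s})^{-1}$, and $\Pi_s$ is the support
projector of $\eta_s$. So $D_I(h)$ commutes with the support projector of
$\psi^V$, and their product is $D_V(h)$. The same holds for the adjoints.

Let $g$ be any formal product of symbols $D(h)$ and $D(h)^\dagger$, and let
$g_V$ be the corresponding operator on $X_V$. We have just shown that
$g_I\ket\psi=g_V\ket\psi$. Any two sets of size $m$ are connected by a sequence
of exchanges of single elements. Hence
\begin{equation}\label{eq:transport}
  g_I\ket\psi\ \text{ does not depend on the set $I$ of size $m$.}
\end{equation}
Given $I$, choose $I'$ of size $m$ disjoint from it. For two such products $g$
and $g'$, repeated use of \eqref{eq:transport} gives
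\[
  g_Ig'_I\ket\psi=g_Ig'_{I'}\ket\psi=g'_{I'}g_I\ket\psi
  =g'_{I'}g_{I'}\ket\psi=g'_Ig_I\ket\psi .
\]
An operator on $\supp\psi^I$ that annihilates $\ket\psi$ is zero. So all
$D_I(h)$ and their adjoints commute, and in particular $D_I(h)$ is normal. It is
also similar to the Hermitian operator
$(\psi^I)^{-1/2}\sigma_I(h)(\psi^I)^{-1/2}$. Thus $D_I(h)$ is Hermitian, which
means that $\sigma_I(h)$, and with it $D_I(h)$, commutes with $\psi^I$.

Choose $h_0$ generically, so that the eigenspaces of $D_{I_0}(h_0)$ in
$\supp\psi^{I_0}$ are the joint eigenspaces of all $D_{I_0}(h)$. Let
$P_I^\lambda$ project onto the $\lambda$-eigenspace of $D_I(h_0)$ in
$\supp\psi^I$. By interpolation, a single polynomial $f$ satisfies
$f(D_I(h_0))\ket\psi=P_I^\lambda\ket\psi$ for all $I$. So by
\eqref{eq:transport}, the vector $\ket{\psi_\lambda}=P_I^\lambda\ket\psi$ does
not depend on $I$. The nonzero vectors $\ket{\psi_\lambda}$, normalized and
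reduced to $X$, have the required marginals.

It remains to count them. We can write
$D_{I_0}(h)=\sum_\lambda\chi_\lambda(h)P_{I_0}^\lambda$ with linear functionals
$\chi_\lambda$. These are positive, because $\sigma_{I_0}(h)\ge0$ for $h\ge0$,
and they equal $1$ on the identity. Hence $\chi_\lambda(h)=\tr h\tau_\lambda$
for states $\tau_\lambda$ on $E$, and
\[
  \psi^{EX_{I_0}}=\sum_\lambda\tau_\lambda\otimes P_{I_0}^\lambda\psi^{I_0}.
\]
The mutual information of this state is at most the entropy of the label
$\lambda$. That is at most the logarithm of the number of nonzero
$\ket{\psi_\lambda}$.
\end{IEEEproof}

\medskip
Combining Theorem~\ref{thm:ea} with Corollary~\ref{cor:plotkin} gives the
following bound, which holds for arbitrary encoders and catalysts.

\begin{corollary}[Plotkin bound for minimally assisted codes]\label{cor:ea}
Consider an EAQECC with $d-1>n/2$ and $\ell=\log K$, and let $M=NK^2\ge2$. Then
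\begin{equation}\label{eq:ea}
  d\ \le\ n\,\frac{T_q(M)}{\binom M2}\ \le\ \Bigl(1-\frac1q\Bigr)\frac{M}{M-1}\,n .
\end{equation}
\end{corollary}

The bounds \eqref{eq:rate}--\eqref{eq:asymptotic} carry over in the same way.
For a relative distance $\delta>1/2$, minimally assisted codes of positive rate
therefore exist if and only if $\delta<\theta$. For qubits there are none. The
case $K=1$ of Theorem~\ref{thm:ea} says that, for $d-1>n/2$, entanglement that
has to be returned in full does not increase the number of classical messages.

\section{Optimal constructions}
\label{sec:constructions}

The bounds are matched by known classical codes. Fix $M\ge2$, and take as
columns all $u\in[q]^M$ that separate $T_q(M)$ pairs. By symmetry every pair is
separated equally often. The rows thus form an equidistant code, of some length
$n_0$ and of relative distance
\[
  \delta_q(M):=T_q(M)\Big/\binom M2 .
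\]
Here $\delta_q(M)>\theta$, because a uniformly random column separates
$\theta\binom M2$ pairs on average and a constant column separates none.
Repeating this code and padding gives distance at least $\delta_q(M)(n-n_0)$ at
every length $n\ge n_0$. For a fixed number of messages, quantum states
therefore have the same largest asymptotic relative distance as classical words.

For qubits, with $d$ even and $d\le n<2d$, Levenshtein's codes have
$2\lfloor d/(2d-n)\rfloor$ words, provided the Hadamard matrices used in their
construction exist \cite[Ch.~2]{MacWilliamsSloane}. In all these cases
Corollary~\ref{cor:plotkin} gives $\Aq_2(n,d)=A_2(n,d)$.

\begin{corollary}\label{cor:optimal}
For fixed $q$ and $K\ge2$, the largest distance of an EAQECC of length $n$ with
$N=1$ and $\ell=\log K$ is $\delta_q(K^2)\,n-O(1)$.

If $q$ is a prime power, $k$ and $s$ are positive integers, and
$n=s\,(q^{2k}-1)/(q-1)$, then the largest distance of an $[\![n,k,d;k]\!]_q$
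code is exactly $s\,q^{2k-1}$.
\end{corollary}

\begin{IEEEproof}
For the lower bounds, combine teleportation with the code above, and with the
$s$-fold repetition of the simplex code of dimension $2k$, respectively.

For the upper bounds, note that $\delta_q(K^2)>1/2$. So for large $n$, a code
with $d>\delta_q(K^2)n$ would have $d-1>n/2$ and violate \eqref{eq:ea}. In the
second statement, $\delta_q(K^2)n=s\,q^{2k-1}$ is an integer larger than $n/2$,
and the same argument applies for every $s$.
\end{IEEEproof}

\medskip
For example, two qubits can be encoded into $15$ qubits, with a net consumption
of two ebits, at distance $8$ and no more. Both the Singleton bounds of
\cite{GHW} and the stabilizer Plotkin bound of \cite{LaiBrunWilde} allow
distance $12$ here.

Theorem~\ref{thm:equality} shows that at the extremal parameters, quantum states
offer no way around the existence problems of design theory.

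\begin{corollary}
There are $4s$ states of $4s-1$ qubits with pairwise distance at least $2s$ if
and only if there is a Hadamard matrix of order $4s$. There are $q^2$ states of
$q+1$ qudits with pairwise distance at least $q$ if and only if there is a
projective plane of order $q$.
\end{corollary}

\begin{IEEEproof}
Both parameter sets give equality in \eqref{eq:plotkin}. By
Theorem~\ref{thm:equality} the states form a classical code, which is
equidistant by \eqref{eq:main}. A binary code with the first parameters, written
with signs and extended by a constant column, is a Hadamard matrix. A code with
the second parameters is a set of $q-1$ mutually orthogonal Latin squares of
order $q$, which is equivalent to a projective plane. Both correspondences can
be reversed.
\end{IEEEproof}

\medskip
For the product states that arise from mutually orthogonal quantum Latin
squares, the second statement is already known \cite{BallSimoens}.

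\section{Discussion}
\label{sec:disc}

Without assistance, the threshold for exact storage of classical data in $q$-ary
quantum systems is the classical one, $1-1/q$. Beyond half the block length the
same is true of quantum data protected with the least possible entanglement. The
step that uses exact decoding is Lemma~\ref{lem:poles}. An arbitrarily small
overlap of two marginals can raise the order of a pole, and so the argument
tolerates no error. As explained in the introduction, some sensitivity of this
kind is unavoidable.

Several questions remain. The main one is whether $\Aq_q(n,d)$ can exceed
$A_q(n,d)$ below the threshold, and whether it can do so exponentially.
Theorem~\ref{thm:main} controls the sum of the distances but not the individual
ones. Our bound \eqref{eq:asymptotic} vanishes only like $\sqrt{\theta-\delta}$,
and is much weaker than the classical Elias--Bassalygo and linear programming
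bounds. We do not know whether those hold for arbitrary states. Likewise, we do
not know whether $7qn^2$ in \eqref{eq:poly} can be replaced by the classical
value $qn$.

For qubits and odd $d$, the classical Plotkin bound is sharpened by appending a
parity bit. We have no substitute for this step, so the exact value of
$\Aq_2(n,d)$ in the Plotkin range is in general open for odd $d$.

Finally, our results on EAQECC require $\ell=\log K$ exactly. With enough
additional entanglement, dense coding raises the threshold to $1-1/q^2$. The
proof of Lemma~\ref{lem:poles} does not extend to that setting, because the
projector separating two code states then also acts on the receiver's system.
Determining the exact threshold as a function of the excess $\ell-\log K$ would
give the fixed-alphabet counterpart of the qubit--ebit tradeoff of \cite{GHW}.

\begin{thebibliography}{99}

\bibitem{KuperbergWeaver} G. Kuperberg and N. Weaver, ``A von Neumann algebra
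approach to quantum metrics'', \emph{Mem. Amer. Math. Soc.} {\bf 215}(1010),
2012.

\bibitem{GrasslLuZeng} M. Grassl, S. Lu and B. Zeng, ``Codes for simultaneous
transmission of quantum and classical information'', in \emph{Proc. IEEE ISIT},
2017; arXiv:1701.06963.

\bibitem{NemecKlappenecker} A. Nemec and A. Klappenecker, ``Infinite families of
quantum-classical hybrid codes'', arXiv:1911.12260, 2019.

\bibitem{BDH-science} T. A. Brun, I. Devetak and M.-H. Hsieh, ``Correcting
quantum errors with entanglement'', \emph{Science} {\bf 314}(5798):436--439,
2006.

\bibitem{BDH-catalytic} T. A. Brun, I. Devetak and M.-H. Hsieh, ``Catalytic
quantum error correction'', \emph{IEEE Trans. Inf. Theory}
{\bf 60}(6):3073--3089, 2014.

\bibitem{GHW} M. Grassl, F. Huber and A. Winter, ``Entropic proofs of Singleton
bounds for quantum error-correcting codes'', \emph{IEEE Trans. Inf. Theory}
{\bf 68}(6):3942--3950, 2022; arXiv:2010.07902.

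\bibitem{MW} M. Mamindlapally and A. Winter, ``Singleton bounds for
entanglement-assisted classical and quantum error correcting codes'',
arXiv:2202.02184, 2022.

\bibitem{Grassl} M. Grassl, ``Entanglement-assisted quantum communication
beating the quantum Singleton bound'', \emph{Phys. Rev. A} {\bf 103}:L020601,
2021.

\bibitem{SunJafar} H. Sun and S. A. Jafar, ``On the capacity of erasure-prone
quantum storage with erasure-prone entanglement assistance'', arXiv:2510.17781,
2025.

\bibitem{Plotkin} M. Plotkin, ``Binary codes with specified minimum distance'',
\emph{IRE Trans. Inf. Theory} {\bf 6}(4):445--450, 1960.

\bibitem{CSSZ} A. Cross, G. Smith, J. A. Smolin and B. Zeng, ``Codeword
stabilized quantum codes'', \emph{IEEE Trans. Inf. Theory}
{\bf 55}(1):433--438, 2009.

\bibitem{LaiBrunWilde} C.-Y. Lai, T. A. Brun and M. M. Wilde, ``Dualities and
identities for entanglement-assisted quantum codes'', \emph{Quantum Inf. Proc.}
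{\bf 13}:957--990, 2014.

\bibitem{GuoLi} L. Guo and R. Li, ``Linear Plotkin bound for
entanglement-assisted quantum codes'', \emph{Phys. Rev. A} {\bf 87}:032309,
2013.

\bibitem{BaekWonKim} J.-H. Baek, B.-S. Won and J.-L. Kim, ``Validity and maximum
violation of the entanglement-assisted quantum Singleton bound for linear
stabilizer codes'', arXiv:2611.32126, 2026.

\bibitem{AshikhminLitsyn} A. Ashikhmin and S. Litsyn, ``Upper bounds on the size
of quantum codes'', \emph{IEEE Trans. Inf. Theory} {\bf 45}(4):1206--1215, 1999.

\bibitem{LaiAshikhmin} C.-Y. Lai and A. Ashikhmin, ``Linear programming bounds
for entanglement-assisted quantum error-correcting codes by split weight
enumerators'', \emph{IEEE Trans. Inf. Theory} {\bf 64}(1):622--639, 2018.

\bibitem{LMPZ} R. Laflamme, C. Miquel, J. P. Paz and W. H. Zurek, ``Perfect
quantum error correcting code'', \emph{Phys. Rev. Lett.} {\bf 77}:198--201,
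1996.

\bibitem{Rains} E. M. Rains, ``Polynomial invariants of quantum codes'',
\emph{IEEE Trans. Inf. Theory} {\bf 46}(1):54--59, 2000.

\bibitem{CFT} P. Di Francesco, P. Mathieu and D. S\'en\'echal,
\emph{Conformal Field Theory}, Springer, 1997.

\bibitem{LiLi} S.-Y. R. Li and W.-C. W. Li, ``Independence numbers of graphs and
generators of ideals'', \emph{Combinatorica} {\bf 1}(1):55--61, 1981.

\bibitem{BCFJS} H. Barnum, C. M. Caves, C. A. Fuchs, R. Jozsa and B. Schumacher,
``Noncommuting mixed states cannot be broadcast'', \emph{Phys. Rev. Lett.}
{\bf 76}:2818--2821, 1996.

\bibitem{CsiszarKorner} I. Csisz\'ar and J. K\"orner, \emph{Information Theory:
Coding Theorems for Discrete Memoryless Systems}, 2nd ed., Cambridge University
Press, 2011.

\bibitem{HJPW} P. Hayden, R. Jozsa, D. Petz and A. Winter, ``Structure of states
which satisfy strong subadditivity of quantum entropy with equality'',
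\emph{Commun. Math. Phys.} {\bf 246}(2):359--374, 2004.

\bibitem{MacWilliamsSloane} F. J. MacWilliams and N. J. A. Sloane, \emph{The
Theory of Error-Correcting Codes}, North-Holland, 1977.

\bibitem{BallSimoens} S. Ball and R. Simoens, ``Thirty-six quantum officers are
entangled'', arXiv:2603.02334, 2026.

\end{thebibliography}
\end{document}
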